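# Error Feedback Is Necessary and Sufficient for Forgetful Optimizers on Convex Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can fail to converge on convex Lipschitz functions. Error feedback repairs this failure, but it has been observed to make neural network training worse. We ask whether there is a better repair, one that converges on this class and keeps Muon's spectral geometry.

We show that there is none among layerwise optimizers that have fixed hyperparameters and can forget their past. This class, defined by four conditions on the map from gradients to updates, contains Muon with or without Newton–Schulz iterations, Adam, Lion, Shampoo with exponential averaging, and error-feedback Muon. Such an optimizer converges on all coercive convex Lipschitz functions if and only if it is subgradient descent with a constant preconditioner and error feedback. Every other optimizer in the class drives the loss to infinity on some convex piecewise linear function, with exact gradients and with constant or polynomially decaying stepsizes. As a consequence, no convergent optimizer in the class has better worst-case alignment with the spectral geometry than plain subgradient descent.

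## 1 Introduction

The Muon optimizer [Jor+24] replaces the momentum of each weight matrix by its polar factor. Parshakova, Khaled, Crawshaw, Garrigos and Gower [Par+26] showed that it does not converge on the class of convex Lipschitz functions. They also showed that error feedback restores convergence, and found that it hurts performance on image classification and language modeling. They concluded that this function class is a poor model for Muon.

That conclusion rests on one repair, and there are many others to try. One could smooth the polar factor, mix it with a gradient step, add a second-moment estimate, or design a new stateful correction. Later work strengthened the counterexample [LLZ26], and obtained positive results by sending the momentum parameter to one or tuning it to the target accuracy [LLZ26, LT26]. In practice, however, parameters such as $\beta=0.95$ are usually held fixed while the learning rate is scheduled. This leaves a basic question: *which optimizers with fixed hyperparameters converge on convex Lipschitz functions?*

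We answer this question for a broad class of layerwise optimizers, which we call forgetful. Their internal state is unrestricted and their updates may be discontinuous. Write $G_t$ for the gradient of a layer and $U_t$ for its update. We prove that a forgetful optimizer converges if and only if there is a fixed linear map $P$ for which the sequence

$$E_0=0,\qquad E_{t+1}=E_t+PG_t-U_t$$

stays bounded. This is the error feedback recursion. If no such $P$ exists, the loss can grow in proportion to the sum of the stepsizes.

Our analysis has two parts. First, if no such $P$ exists, then some periodic sequence of gradients makes the optimizer move uphill on average. This is an online counterexample, of the kind known for Adam [RKK18]. Such a sequence need not be the gradient sequence of any convex function. The second part removes this obstacle. We use additional layers, trained by the same optimizer, as a clock that makes one fixed convex function replay the sequence forever.

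It follows that the loss of spectral geometry under error feedback is shared by every forgetful repair. If a convergent repair has Muon's symmetries, then its trajectory approaches that of Euclidean subgradient descent as the stepsize shrinks.

### 1.1 Contributions

**A converse to error feedback.** Theorem 4.3 determines exactly which forgetful optimizers converge on coercive convex Lipschitz functions.

**From online to offline counterexamples.** Theorem 3.3 turns a periodic gradient sequence on which an optimizer drifts uphill into a fixed convex function on which its loss diverges.

**One function for the usual optimizers.** Counterexample 3.1 gives an explicit function on which Muon, Lion and Adam diverge from every initialization, for all nonsummable stepsizes.

**The price of convergence.** With Muon's symmetries, convergence implies the $O(1/\sqrt T)$ rate, and also implies that the method tracks subgradient descent (Corollary 4.4). Even without symmetry, a convergent method makes at most a fraction $2/(1+\sqrt{\min\{m,n\}})$ of Muon's progress per unit of operator norm on some linear loss over $m\times n$ matrices. This constant is sharp (Corollary 4.5).

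## 2 Layerwise optimizers

Let $V=\mathbb R^{m\times n}$ and $r=\min\{m,n\}$. A model with $L$ layers is a point $W=(W^1,\dots,W^L)\in V^L$. We use the trace inner product, and $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_\infty$ for the operator, nuclear and entrywise maximum norms.

### 2.1 Optimizers as maps from gradients to updates

A *history* is a nonempty finite sequence $h=(G_0,\dots,G_t)$ in $V$. It is *$R$-bounded* if all its entries have norm at most $R$. We write $|h|$ for its length, $hh'$ for concatenation, and $h^{[k]}$ for $k$ repetitions of $h$.

An *optimizer* is a map $\Phi$ from histories to $V$. Given a convex $f:V^L\to\mathbb R$ and stepsizes $\lambda_t>0$, it generates

$$G_t\in\partial f(W_t),\qquad U_t^\ell=\Phi(G_0^\ell,\dots,G_t^\ell),\qquad W_{t+1}=W_t-\lambda_tU_t. \tag{1}$$

The accumulated gradient and the accumulated update of a history are

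$$\Gamma(h)=\sum_{s=0}^tG_s,\qquad \Delta(h)=\sum_{s=0}^t\Phi(G_0,\dots,G_s).$$

For $0\le\gamma\le\beta<1$ we also use the momentum sequences

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad \tilde M_t=\gamma M_{t-1}+(1-\gamma)G_t,\qquad M_{-1}=0. \tag{2}$$

Polyak momentum corresponds to $\gamma=\beta$ and Nesterov momentum to $\gamma=\beta^2$. For scalar gradients $g_t$ we write $m_t$ and $\tilde m_t$.

**Definition 2.1.** An optimizer $\Phi$ is *forgetful* if it has the following properties.

- **(A1) No step counter.** We have $\Phi(0)=0$ and $\Phi(0h)=\Phi(h)$. For every $R$, the map $\Phi$ is bounded on $R$-bounded histories.
- **(A2) Descent on linear losses.** For every $G\ne0$, we have $\liminf_{k\to\infty}\frac1k\langle G,\Delta(G^{[k]})\rangle>0$.
- **(A3) Forgetting.** For every $R>0$ there are $C\ge R$ and a set $\mathcal K$ of $C$-bounded histories, closed under concatenation, with two properties. Every $R$-bounded history can be extended to a member of $\mathcal K$ by appending at most $C$ entries, and
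$$\|\Delta(hh')-\Delta(h)-\Delta(h')\|\le C\qquad\text{for all }h,h'\in\mathcal K.$$
- **(A4) One well-behaved direction.** There is $A\in V$ such that the scalar map
$$\psi(g_0,\dots,g_t)=\langle A,\Phi(g_0A,\dots,g_tA)\rangle,\qquad g_s\in[-1,1],$$
is positive whenever all $g_s$ are positive, and is of one of two types:
  - (a) $\psi$ is continuous on histories of each length, and $|\psi(hh')-\psi(h')|\le\rho_{|h'|}$ for a nonincreasing summable sequence $\rho_k$;
  - (b) $\psi=\chi(\tilde m_t)$, where $\chi$ is nondecreasing, has the sign of its argument, and is Lipschitz on $[-1,0)$ and on $(0,1]$.

The main condition is (A3), and it covers two ways of forgetting.

The first is *fading memory*: on $R$-bounded histories, $\|\Phi(hh')-\Phi(h')\|$ is bounded by a summable function of $|h'|$. Summing this bound gives (A3), with $\mathcal K$ the set of all $R$-bounded histories.

The second is a *resettable state*: a bounded number of bounded gradients can return the optimizer to its initial state. Then we let $\mathcal K$ consist of the $C$-bounded histories that end in that state. On these, $\Delta$ is exactly additive.

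### 2.2 Muon and other examples

For a reduced SVD $X=U\Sigma Z^\top$, let $\operatorname{polar}(X)=UZ^\top$. The following lemma is proved in Appendix B.

**Lemma 2.2.** The following optimizers are forgetful, with all buffers initialized at zero and all averaging coefficients in $[0,1)$.

1. Momentum SGD, Muon, regularized Muon, and signed momentum or Lion, with updates
$$\tilde M_t,\qquad \operatorname{polar}(\tilde M_t),\qquad \|\tilde M_t\|_{\rm nuc}\operatorname{polar}(\tilde M_t),\qquad \operatorname{sign}(\tilde M_t),$$
as well as every nonzero nonnegative combination of these four.
2. Newton–Schulz Muon, with update $q\big(\tilde M_t/(\|\tilde M_t\|+\varepsilon)\big)$. Here $\varepsilon>0$, and $q$ is an odd polynomial, positive on $(0,1]$, applied to the singular values.
3. Adam, with entrywise update $M_t/(\sqrt{v_t}+\varepsilon)$, and Shampoo, with update $(L_t+\varepsilon I)^{-a}M_t(R_t+\varepsilon I)^{-a}$. Here $a,\varepsilon>0$, and $v_t,L_t,R_t$ are exponential averages of $G_t\odot G_t$, $G_tG_t^\top$ and $G_t^\top G_t$.
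4. EF-Muon, given by
$$U_t=\mathcal C(E'_t+M_t),\qquad E'_{t+1}=E'_t+M_t-U_t,\qquad \mathcal C(X)=\tfrac1r\|X\|_{\rm nuc}\operatorname{polar}(X).$$

Item 4 is the method of [Par+26] with the stepsize applied after the compression. The two versions coincide for constant stepsizes.

### 2.3 Stepsize schedules

Write $\Lambda_t=\sum_{s<t}\lambda_s$ and $\delta_t=\lambda_t-\lambda_{t+1}$.

**Definition 2.3.** A positive schedule is *regular* if $\Lambda_t\to\infty$ and

$$\sum_{s\ge t}|\delta_s|=O(\lambda_t),\qquad \sum_{s\ge t}|\delta_s-\delta_{s+1}|=o(\lambda_t). \tag{3}$$

A nonsummable schedule is regular if it is eventually nonincreasing and convex, with $\lambda_{t+1}/\lambda_t\to1$. This covers $\lambda_t=\lambda(t+1)^{-a}$ for $0\le a\le1$, after any finite warm-up. These power schedules remain regular when Adam's bias correction factor is absorbed into them.

## 3 Counterexamples on nonsmooth convex problems

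We begin with an explicit example, which shows how a fixed function can imitate an online adversary. Consider

$$f(w)=2N\|w\|_\infty-\sum_{j=1}^Nw_j,\qquad w\in\mathbb R^N. \tag{4}$$

This function is convex and Lipschitz, and its unique minimizer is $0$. We use subgradients of the form $\pm2Ne_j-\mathbf 1$, so ties are resolved by choosing any one maximizing coordinate. For a prescribed schedule only countably many displacements are possible, so almost every initialization never meets a tie.

**Counterexample 3.1 (Divergence for all initializations and stepsizes).** Let $B,c>0$ and $\tau\ge1$. Suppose each coordinate is updated by a scalar optimizer with the following behavior on gradients in $\{-1,-1\pm2N\}$: its output is always at most $B$, and it is at most $-c$ whenever the last $\tau$ gradients equal $-1$. If $\kappa=c(N-\tau)-B\tau>0$, then for every initialization and all positive stepsizes, adaptive or not,

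$$f(w_t)\ge\sum_jw_{\tau,j}+\kappa(\Lambda_t-\Lambda_\tau),\qquad t\ge\tau.$$

For large $N$, the hypotheses hold for Muon, Newton–Schulz Muon, Lion, and Adam with $\beta_1^2<\beta_2$.

Each $w_j$ can be one entry of a separate layer. For exact Muon, $w$ can also be the diagonal of a single matrix, because the polar factor of a diagonal matrix is its entrywise sign [Par+26, Lemma B.1]. With $\beta=0.95$, a $256\times256$ matrix is enough.

This argument relies on the optimizer nearly ignoring large gradients. It does not apply, for instance, to layerwise momentum SGD plus a small multiple of the regularized Muon update. To expose every nonlinearity, we need to control the order in which gradients arrive.

**Definition 3.2.** Let $(H_t)_{t\ge0}$ be a periodic sequence in $V$ with mean $\bar H$, and let $Q_t=\Phi(H_0,\dots,H_t)$. We call it a *climbing sequence* for $\Phi$ if there is $\bar Q\in V$ such that

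$$\sup_T\Big\|\sum_{t<T}(Q_t-\bar Q)\Big\|<\infty\qquad\text{and}\qquad\langle\bar H,\bar Q\rangle<0.$$

**Theorem 3.3 (From online to offline counterexamples).** Let $\Phi$ satisfy (A1), (A2) and (A4), and suppose it has a climbing sequence. For every regular schedule there are a number of layers $L$, a coercive function $f:V^L\to\mathbb R$ that is a maximum of finitely many affine functions, a point $\hat W$, and $c>0$ with the following property.

For every $\eta\in(0,1]$, the iterates (1) with stepsizes $\eta\lambda_t$ and $W_0=\eta\hat W$ visit only points where $f$ is differentiable, and

$$f(W_t)-\min f\ge1+c\,\eta\Lambda_t\qquad\text{for all }t\ge0. \tag{5}$$

If $\inf_t\lambda_t>0$, the loss also tends to infinity from every initialization in a neighborhood of $\eta\hat W$.

The failure therefore involves neither noise nor tie-breaking, and it persists on the same function when the learning rate is reduced.

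The construction, given in Appendix C, uses three groups of layers. The *payload* layers receive all time shifts of the climbing sequence. Their gradients have the same sum at each step, so their common drift raises all the periodic affine pieces of $f$ equally. The *clock* layers take turns being largest, and so select the next piece. The *starter* layers select the pieces during the initial transient.

## 4 Which optimizers converge on Lipschitz nonsmooth functions

Theorem 3.3 shows that a convergent optimizer has no climbing sequence. We now show that this determines its form. The proofs are in Appendix D.

### 4.1 From the absence of climbing to error feedback

**Definition 4.1.** An optimizer is *linear up to error feedback* if there is a linear map $P:V\to V$, with $\langle G,PG\rangle>0$ for $G\ne0$, such that for every $R$ the errors

$$E_0=0,\qquad E_{t+1}=E_t+PG_t-\Phi(G_0,\dots,G_t) \tag{6}$$

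are uniformly bounded over all $R$-bounded histories.

Momentum SGD and EF-Muon have this form with $P=I$. For EF-Muon the error is $E_t=E'_t+\frac\beta{1-\beta}M_{t-1}$.

**Proposition 4.2.** An optimizer that satisfies (A1)–(A3) and has no climbing sequence is linear up to error feedback.

This leads to our main result.

**Theorem 4.3 (Error feedback is necessary and sufficient).** Let $\Phi$ be a forgetful optimizer.

1. Suppose $\Phi$ is linear up to error feedback. Then $f(W_t)\to\min f$ for every $L$, every coercive convex Lipschitz $f:V^L\to\mathbb R$, every initialization and every choice of subgradients. This holds for every vanishing nonsummable schedule that is nonincreasing or regular.
2. Suppose $\Phi$ is not linear up to error feedback. Then the conclusion of Theorem 3.3 holds for every regular schedule. In particular, $f(W_t)\to+\infty$ on some coercive convex piecewise linear function.

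The theorem gives a quick test. By (6), a convergent optimizer satisfies

$$\bar U(G):=\lim_{k\to\infty}\tfrac1k\Delta(G^{[k]})=PG, \tag{7}$$

so its average response to a constant gradient is linear. For $r\ge2$, every optimizer in Lemma 2.2 fails this test except EF-Muon and multiples of momentum SGD. In particular, adding any fixed positive multiple of Muon or regularized Muon to momentum SGD, however small, destroys convergence.

Passing the test is not sufficient. Take the scalar rule $u_t=m_t+\operatorname{clip}_{[-1,1]}(g_t-m_t)$ with $\beta>0$. It has fading memory and satisfies $\bar U(g)=g$. A large isolated gradient $K$, however, produces a total update strictly smaller than $K$. Widely spaced repetitions make the error (6) unbounded, so this rule also diverges.

**Remark 4.4.** Condition (A4) is used only for the clock and starter layers. These can instead be scalar parameters, such as biases, trained by a paired optimizer such as SGD, signed momentum or Adam. With such a pairing, part 2 holds for every $\Phi$ that satisfies (A1)–(A3).

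### 4.2 What any fix of Muon gives up

Call $\Phi$ *symmetric* if it commutes with permutations and sign changes of the rows and of the columns. All the optimizers in Lemma 2.2 are symmetric.

**Corollary 4.5 (Convergent optimizers track subgradient descent).** Let $\Phi$ be symmetric and fall under part 1 of Theorem 4.3. Then $P=pI$ for some $p>0$.

Let $f$ be convex and $\sigma$-Lipschitz with a minimizer $W^\star$, and let $\lambda_t$ be nonincreasing. Let $Z_{t+1}\in Z_t-p\lambda_t\partial f(Z_t)$ with $Z_0=W_0$, and let $\bar W_T=\Lambda_T^{-1}\sum_{t<T}\lambda_tW_t$. Then, for $T\ge1$,

$$f(\bar W_T)-f(W^\star)\le\frac{\|W_0-W^\star\|^2/p+C\sum_{t<T}\lambda_t^2}{\Lambda_T},\qquad \|W_T-Z_T\|^2\le C\sum_{t<T}\lambda_t^2,$$

where $C$ depends only on $\Phi$, $\sigma$ and $L$.

Thus a symmetric forgetful optimizer either diverges or attains the $O(1/\sqrt T)$ rate with $\lambda_t=1/\sqrt T$. In the second case, after $1/\lambda$ steps of size $\lambda$, it is within $O(\sqrt\lambda)$ of Euclidean subgradient descent.

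Giving up symmetry does not recover the spectral geometry. On the linear loss $\langle G,\cdot\rangle$, measure the progress per unit of operator-norm movement by

$$\operatorname{align}(G)=\frac{\langle G,\bar U(G)\rangle}{\|G\|_{\rm nuc}\,\|\bar U(G)\|_{\rm op}}\le1.$$

Muon attains the value $1$ for every $G\ne0$.

**Corollary 4.6 (Convergence costs the spectral geometry).** Let $r\ge2$. For every optimizer under part 1 of Theorem 4.3, there is $G\ne0$ with

$$\operatorname{align}(G)\le\frac2{1+\sqrt r}.$$

Plain subgradient descent satisfies $\operatorname{align}(G)\ge2/(1+\sqrt r)$ for every $G\ne0$.

## 5 Conclusions and future directions

Among forgetful layerwise optimizers, the convex Lipschitz model accepts only subgradient descent, up to a constant preconditioner and a bounded error. This gives a precise form to the conclusion that [Par+26] drew from experiments, and shows that it applies equally to Adam, Lion and exponentially averaged Shampoo.

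A nonsmooth guarantee for a method with Muon's geometry must therefore leave this class or restrict the problem. A momentum parameter tending to one [LLZ26] is one way to do so. We do not know whether a forgetful optimizer can keep Muon's geometry and converge when the number of layers is bounded in advance. The classification of randomized optimizers is also open.

## 6 Limitations

Our theorem concerns deterministic layerwise optimizers without weight decay. It does not cover methods that never forget, such as AMSGrad [RKK18], or methods that couple the layers, such as globally normalized subgradient descent. It also does not rule out guarantees in which the momentum is tuned to the dimension or the horizon.

Counterexample 3.1 allows all stepsizes and initializations, but Theorem 3.3 is more restrictive. It needs a regular schedule, which excludes infinitely many constant-factor drops. For vanishing stepsizes it provides a particular initialization. Its number of layers depends on the optimizer and the schedule, and may be large. Finally, our results are worst-case statements and do not predict performance on neural networks.

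# Supplementary Material

## A Prior work

**Counterexamples for particular optimizers.** Karimireddy et al. [Kar+19] gave a convex Lipschitz counterexample for signed subgradient descent, and [Par+26] extended it to Muon. Lai, Lin and Zhang [LLZ26] proved that exact Muon fails for every fixed momentum, from almost every initialization, under adaptive stepsizes. These examples are two-dimensional and preserve a quantity that keeps the iterates away from the minimizer. Ours need more dimensions, but make the loss diverge and cover a whole class of optimizers.

Periodic online counterexamples appear in [RKK18, HM26], and stochastic counterexamples for Muon in [DDJ26]. The pattern of one large gradient followed by many small opposite ones comes from [RKK18], which also proposed long-term memory as a remedy for Adam.

**Nonsmooth guarantees for spectral methods.** The paper [LLZ26] proves convergence of bounded Muon iterates when $1-\beta_t$ is proportional to a vanishing stepsize. It also analyzes a mixture of Muon and gradient steps with adaptive weights. The papers [Jia+26, LT26] prove stationarity guarantees for smoothed polar maps, with randomized query points and accuracy-dependent parameters. Theorem 4.3 shows that smoothing or mixing with fixed parameters is not enough for convergence of (1).

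**Error feedback.** The mechanism goes back to [Sei+14]. Its sufficiency was proved in various settings in [SCJ18, Kar+19, Par+26], and we use their virtual iterates. To our knowledge, its necessity is new.

**Tools.** Building counterexamples by interpolating a periodic orbit is an established technique [SC20, GDT23], and symmetrization over cyclic shifts is used for the heavy-ball method in [GTD23]. The maximum of the coordinates is a classical hard function [NY83]. Fading memory is a standard notion in systems theory [BC85]. The averaging in Proposition 4.2 is the usual argument for approximately additive maps [Hye41], and its passage from periodic sequences to a bounded error is analogous to Livšic's theorem [Liv71]. Appendix D.2 follows the differential inclusion method [BHS05].

## B Proofs in Section 2

*Proof of Lemma 2.2.* We take $A=e_1e_1^\top$ throughout. In every case, zero gradients leave the initial state unchanged and give a zero update. In items 1–3, bounded histories give bounded updates. Also, on a constant gradient $G\ne0$, the update converges to a matrix whose inner product with $G$ is positive. This proves (A1) and (A2) for these items.

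In item 1 the state is $M_t$. It is reset by the single gradient $-\beta M_t/(1-\beta)$, which gives (A3). Condition (A4b) holds with $\chi$ a nonzero nonnegative combination of $x$ and $\operatorname{sign}(x)$.

In items 2 and 3 the state consists of exponential averages of polynomials of the gradient. The states after $R$-bounded histories $hh'$ and $h'$ therefore differ by $O(\vartheta^{|h'|})$ for some $\vartheta<1$. The update is a locally Hölder function of the state and the current gradient. This gives fading memory, and hence (A3) and (A4a). The positivity in (A4) is immediate from the formulas.

In item 4 we use the inequality $\|X-\mathcal C(X)\|^2\le(1-1/r)\|X\|^2$ from [Par+26, Proposition 4.1]. It shows that $E'_t$ and $U_t$ are uniformly bounded on $R$-bounded histories. The identity

$$\sum_{s<t}(G_s-U_s)=E'_t+\tfrac\beta{1-\beta}M_{t-1}$$

then gives (A2). Two bounded gradients reset the state. The first is chosen so that $M_t=-E'_t$, which gives $E'_{t+1}=0$. The second is chosen so that $M_{t+1}=0$. Finally, along $A$ the method reduces to $u_t=(1-1/r)u_{t-1}+m_t/r$, which satisfies (A4a). ∎

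## C Proofs in Section 3

### C.1 Proof of Counterexample 3.1

At each step, exactly one coordinate receives a gradient other than $-1$. At a time $t\ge\tau$, at least $N-\tau$ coordinates have therefore received $-1$ in each of the last $\tau$ steps. The updates sum to at most $B\tau-c(N-\tau)=-\kappa$, so $\sum_jw_{t,j}$ increases by at least $\kappa\lambda_t$. The bound follows because $f(w)\ge\sum_jw_j$.

We now check the hypotheses. If the last $\tau$ gradients equal $-1$, then (2) gives $\tilde m_t\le-1+2N\beta^\tau$.

For Muon and Lion the output is $\operatorname{sign}(\tilde m_t)$, so $B=c=1$ works once $2N\beta^\tau<1$. For $\beta=0.95$ and $N=256$ we can take $\tau=122$, which gives $\kappa=12$.

In general, some $\tau=O(\log N)$ ensures that the momentum is at most $-1/2$, and for Adam also that $v_t\le2$. For Newton–Schulz Muon, take $B=\max_{[0,1]}q$ and $c=\min_{[1/(1+2\varepsilon),1]}q$. For Adam, take $c=1/(2\sqrt2+2\varepsilon)$. The Cauchy–Schwarz inequality gives $|m_t|\le B\sqrt{v_t}$ with

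$$B=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

In each case $B$ and $c$ do not depend on $N$, so $\kappa>0$ for large $N$. ∎

### C.2 Summation by parts

**Lemma C.1.** Let the schedule be regular and let $\alpha_t$ be a bounded sequence of vectors. There is a vector $S$ such that

$$\sum_{s<t}\lambda_s(\alpha_{s+1}-\alpha_s)=S+O(\lambda_t).$$

If $\alpha_t=\pi_t+o(1)$, where $\pi_t$ is periodic with mean zero, then the sum equals $S+\lambda_t\pi_t+o(\lambda_t)$.

*Proof.* Summation by parts shows that the sum equals

$$S+\lambda_t\alpha_t-\sum_{s\ge t}\delta_s\alpha_{s+1},\qquad S=-\lambda_0\alpha_0+\sum_{s\ge0}\delta_s\alpha_{s+1}.$$

The first condition in (3) gives the first claim. It also shows that the $o(1)$ part of $\alpha$ contributes $o(\lambda_t)$ to the last two terms. The partial sums of $\pi_t$ are bounded and $\delta_t\to0$, so a second summation by parts gives

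$$\sum_{s\ge t}\delta_s\pi_{s+1}=O\Big(\sum_{s\ge t}|\delta_s-\delta_{s+1}|\Big)=o(\lambda_t).\qquad∎$$

### C.3 Existence of a clock

For $x\in[-1,1]$, let $\varphi(x)=\lim_k\psi(x^{[k]})$. This limit exists in both cases of (A4). By (A1) and (A2), $\varphi(0)=0$ and $x\varphi(x)>0$ for $x\ne0$.

For $N\ge2$ and $b\in[0,1]$, define a periodic sequence on $\mathbb Z$ by

$$g_t=1\ \text{ if }N\mid t,\qquad g_t=-b\ \text{ otherwise}.$$

Let $\bar g$ be its mean, and let $u_t=\psi(g_0,\dots,g_t)$ for $t\ge0$.

**Lemma C.2 (Clock).** Assume (A1), (A2) and (A4). For every sufficiently large $N$ there are $b\in[0,1]$ and an $N$-periodic sequence $u_t^\infty$, with mean $\bar u$, such that

$$\sum_{t\ge0}|u_t-u_t^\infty|<\infty,\qquad \bar g\,\bar u=0,\qquad d_k:=\sum_{j=0}^{k-1}(u_j^\infty-\bar u)>0\quad\text{for }0<k<N.$$

The last property says that a layer driven by $g_t$ is highest, once its drift is removed, exactly when its large gradient is due.

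*Proof in case (a).* For a left-infinite sequence with entries in $[-1,1]$, the value of $\psi$ on its last $k$ entries converges as $k\to\infty$, and lies within $\rho_k$ of the limit. Let $u_t^\infty$ be this limit for the sequence $(g_s)_{s\le t}$. It is periodic in $t$, and it is continuous in $b$ as a uniform limit of continuous functions. Moreover,

$$|u_t-u_t^\infty|\le\rho_{t+1},\qquad |u_j^\infty-\varphi(-b)|\le2\rho_j\quad\text{for }1\le j<N. \tag{8}$$

Let $p_j$ be the value of $\psi$ on the history consisting of $1$ followed by $j$ zeros. Positivity and continuity give $p_0>0$ and $p_j\ge0$. For fixed $j$, we have $u_j^\infty\to p_j$ as $(N,b)\to(\infty,0)$. Indeed, for $j<k\le N$, the number $u_j^\infty$ is within $\rho_k$ of the value of $\psi$ on $(g_{j-k+1},\dots,g_j)$. That value does not depend on $N$, and it tends to $p_j$ as $b\to0$ by continuity and (A1).

Write $S_k=\sum_{j=0}^{k-1}u_j^\infty$. Fix $K\ge1$ with $2\sum_{j\ge K}\rho_j\le p_0/8$. There is $b_0\in(0,1]$ such that, for all large $N$ and all $b\in[0,b_0]$,

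$$S_k\ge p_0/2\qquad\text{for }1\le k\le K. \tag{9}$$

By (8),

$$|S_N-S_K-(N-K)\varphi(-b)|\le p_0/8. \tag{10}$$

At $b=0$ this gives $S_N>0$. At $b=b_0$ it gives $S_N<0$ for large $N$, because $S_K$ is bounded and $\varphi(-b_0)<0$. By continuity we can choose $b$ with $S_N=0$. Then $\bar u=0$ and $d_k=S_k$.

It remains to treat $K<k<N$. By (9) and (10), $-(N-K)\varphi(-b)\ge3p_0/8$. Since $\rho$ is nonincreasing, its average over $[k,N)$ is at most its average over $[K,N)$. Hence

$$S_k=-\sum_{j=k}^{N-1}u_j^\infty\ge-(N-k)\varphi(-b)-2\sum_{j=k}^{N-1}\rho_j\ge\frac{N-k}{N-K}\Big(\frac{3p_0}8-\frac{p_0}8\Big)>0.$$

*Proof in case (b).* Take $b=1/(N-1)$, so that $\bar g=0$. It suffices to find $u^\infty$ with summable error such that $u_0^\infty\ge\dots\ge u_{N-1}^\infty$ and these values are not all equal. Every proper initial segment then has mean larger than $\bar u$.

If $\gamma=0$, take $u_t^\infty=\chi(g_t)$. Otherwise write $\tilde m_t=\sum_{j=0}^ta_jg_{t-j}$, where $a_0=1-\gamma$ and $a_j=\gamma(1-\beta)\beta^{j-1}$ for $j\ge1$. These weights are strictly decreasing and sum to one. The periodic sequence $\tilde m_t^\infty=\sum_{j\ge0}a_jg_{t-j}$ has mean zero, and

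$$\tilde m_i^\infty=-b+(1+b)\sum_{k\ge0}a_{i+kN},\qquad 0\le i<N,$$

is strictly decreasing in $i$.

We also have $\tilde m_t-\tilde m_t^\infty=c'\beta^t$ for a constant $c'$. Thus $\tilde m_{i+kN}$ approaches $\tilde m_i^\infty$ geometrically and from one side. By the assumptions on $\chi$, the outputs $u_{i+kN}$ converge geometrically to limits $u_i^\infty$. These limits are nonincreasing in $i$, and $u_0^\infty>0>u_{N-1}^\infty$. ∎

### C.4 Proof of Theorem 3.3

We first prescribe all the gradients $G_t$ and compute the resulting iterates $W_t$ for $\eta=1$. We then construct a convex function with gradient $G_t$ at $W_t$. Note that a regular schedule is bounded, by (3).

Let $H_t$ be a climbing sequence and put $\omega=-\langle\bar H,\bar Q\rangle>0$. Let $N$ be a multiple of its period that is large enough for Lemma C.2. Extend $d_k$ periodically to $\mathbb Z$, with $d_0=0$, and let $\bar d$ be its mean. Then $d_{k+1}-d_k=u_k^\infty-\bar u$ for all $k$.

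**Step 1: payload layers.** For $0\le j<N$, the layer $X^j$ receives the gradient $0$ before time $j$, and $H_{t-j}$ at each time $t\ge j$. By (A1), its update at time $t\ge j$ is $Q_{t-j}$. Apply Lemma C.1 to the partial sums of its updates minus $\bar Q$, and take the resulting vector $S$ as $X_0^j$. This gives

$$X_t^j=-\Lambda_t\bar Q+O(\lambda_t).$$

At any time $s\ge N$ the payload gradients sum to $N\bar H$. Hence, uniformly in $s\ge N$,

$$\sum_{j=0}^{N-1}\langle H_{s-j},X_t^j\rangle=N\omega\Lambda_t+O(\lambda_t). \tag{11}$$

**Step 2: clock layers.** For $0\le j<N$, clock layer $j$ receives $0$ before time $j$, and $g_{t-j}A$ at each time $t\ge j$. Let $y_t^j$ be the inner product of this layer with $A$. Then $y_{t+1}^j=y_t^j-\lambda_tu_{t-j}$ for $t\ge j$.

By Lemma C.2, the partial sums of these scalar updates minus $\bar u$ equal a constant plus $d_{t-j}-\bar d+o(1)$. By Lemma C.1, a suitable initialization gives

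$$y_t^j=-\bar u\Lambda_t-\lambda_t(d_{t-j}-\bar d)+o(\lambda_t).$$

Now use $\bar g\bar u=0$ and $g_k=-b+(1+b)\mathbf 1[N\mid k]$. Uniformly in $s\ge N$, we obtain

$$\sum_{j=0}^{N-1}g_{s-j}\,y_t^j=(1+b)\lambda_t(\bar d-d_{t-s})+o(\lambda_t). \tag{12}$$

Take $J$ identical copies of the clock layers. Let $\Pi(s,t)$ be the contribution of the payload and all clock layers to $\langle G_s,W_t\rangle$.

The error in (11) does not depend on $J$, and $d_k>0=d_0$ when $N\nmid k$. We can therefore fix first $J$, and then $T_0\ge N$, so that

$$\Pi(t,t)-\Pi(s,t)\ge\lambda_t\qquad\text{whenever }s,t\ge T_0\text{ and }N\nmid t-s. \tag{13}$$

All gradients and updates are bounded, so there is also $C_1>0$ with

$$|\Pi(s,t)|\le C_1(1+\Lambda_t)\qquad\text{for all }s,t\ge0. \tag{14}$$

**Step 3: starter layers.** Let $\nu\in(0,1/2]$ be a parameter to be chosen. For $0\le i<T_0$, starter layer $i$ receives $A$ at times $t\le i$ and $\nu A$ at times $t>i$. Its inner product $z_t^i$ with $A$ is strictly decreasing in $t$, by the positivity in (A4).

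Initialize this layer so that $z_i^i=-z_{i+1}^i$. The values up to time $i+1$ do not involve $\nu$. Hence there is $\zeta>0$, independent of $\nu$, such that

$$z_t^i\ge\zeta\ \text{ for }t\le i,\qquad z_t^i\le-\zeta\ \text{ for }t>i. \tag{15}$$

Let $B\ge1$ be a bound on $|\psi|$, so that $0<\varphi(\nu)\le B$. For $t>i$, the scalar update differs from $\varphi(\nu)$ by at most $2\rho_{t-i}$ in case (a), and by $O(\beta^{t-i})$ in case (b). Both bounds are summable and uniform in $\nu$. Therefore

$$|z_t^i+\varphi(\nu)\Lambda_t|\le C_2, \tag{16}$$

with $C_2$ independent of $\nu$. Combining (15) and (16) gives

$$|z_t^i|\ge c_2\big(1+\varphi(\nu)\Lambda_t\big),\qquad c_2=\frac\zeta{\zeta+1+C_2}.$$

Set $C_3=6BC_1/c_2$, and now fix $\nu$ so small that

$$\nu T_0(C_3+B)\le N\omega/2.$$

Take $J'=\lceil C_3/\varphi(\nu)\rceil$ identical copies of the starter layers. Then $C_3\le J'\varphi(\nu)\le C_3+B$, and so

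$$(1-\nu)J'|z_t^i|\ge\frac{c_2C_3}{2B}(1+\Lambda_t)=3C_1(1+\Lambda_t). \tag{17}$$

This completes the definition of $G_t$ and $W_t$, on $L=N+JN+J'T_0$ layers. The gradients are $N$-periodic from time $T_0$ on, so they take finitely many values.

**Step 4: the prescribed gradient is the unique maximizer.** We claim that

$$\langle G_t-G_s,W_t\rangle\ge\min\{\lambda_t,C_1\}\qquad\text{whenever }G_s\ne G_t. \tag{18}$$

Suppose first that $s,t\ge T_0$. Then the starter gradients agree and $N\nmid t-s$, so (13) applies.

Otherwise, consider starter layer $i$. If its gradients at times $s$ and $t$ agree, it contributes zero to the left side of (18). If they differ, it contributes $(1-\nu)|z_t^i|$, by the signs in (15). They do differ for $i=\min\{s,t\}<T_0$. By (17), the starter layers therefore contribute at least $3C_1(1+\Lambda_t)$. By (14), the other layers contribute at least $-2C_1(1+\Lambda_t)$. This proves (18).

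Define $F(W)=\max_s\langle G_s,W\rangle$. By (18), $F(W_t)=\langle G_t,W_t\rangle$. For $t\ge T_0$, inequality (16) shows that the starter contribution to this value is at least

$$-\nu J'T_0\big(\varphi(\nu)\Lambda_t+C_2\big)\ge-\tfrac12N\omega\Lambda_t-\nu J'T_0C_2.$$

Together with (11) and (12), this gives a constant $C_4\ge0$ such that

$$F(W_t)\ge c\Lambda_t-C_4\quad\text{for all }t\ge0,\qquad c=N\omega/2. \tag{19}$$

**Step 5: a coercive function.** On each starter layer, every $G_s$ is at least $\nu$ times $A$. Moving these layers in the direction $-A$ therefore sends $F$ to $-\infty$. Choose $W^\circ$ with $F(W^\circ)\le-C_4-2$.

Since $\|W_t\|_\infty=O(1+\Lambda_t)$, there is $\theta>0$ such that $\theta\|W^\circ\|_\infty\le1$ and $\theta\|W_t\|_\infty\le1+c\Lambda_t$ for all $t$. Set

$$f(W)=\max\{F(W)+C_4+2,\ \theta\|W\|_\infty\},\qquad \hat W=W_0.$$

This function is coercive and is a maximum of finitely many affine functions. Also, $\min f\le f(W^\circ)\le1$.

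Let $\eta\in(0,1]$. By (19) and the positive homogeneity of $F$,

$$F(\eta W_t)+C_4+2\ge2+c\eta\Lambda_t\ge1+\theta\|\eta W_t\|_\infty.$$

With (18), this shows that $f$ is differentiable at $\eta W_t$ with gradient $G_t$. By induction on $t$, the run from $\eta\hat W$ with stepsizes $\eta\lambda_t$ has iterates $\eta W_t$. The bound (5) follows.

Finally, if $\inf_t\lambda_t>0$, the active affine piece exceeds all others by a margin independent of $t$. A sufficiently small change of the initialization then translates the whole trajectory and changes no gradient. The loss still tends to infinity. ∎

## D Proofs in Section 4

### D.1 Proof of Proposition 4.2

Fix $R>0$, and take $C$ and $\mathcal K$ from (A3).

**Step 1: average updates.** For $h\in\mathcal K$, put $a_k=\Delta(h^{[k]})$. By (A3), $\|a_{kl}-la_k\|\le lC$ for all $k,l\ge1$. Dividing by $kl$ and exchanging the roles of $k$ and $l$ gives

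$$\|a_k/k-a_l/l\|\le C/k+C/l.$$

Hence $\bar\Delta(h)=\lim_ka_k/k$ exists, and

$$\|\Delta(h^{[k]})-k\bar\Delta(h)\|\le C\qquad\text{for all }k\ge1. \tag{20}$$

By (20) and the boundedness in (A1), the periodic repetition of $h$ satisfies the first condition of Definition 3.2, with $\bar Q=\bar\Delta(h)/|h|$. It is not a climbing sequence, so

$$\langle\Gamma(h),\bar\Delta(h)\rangle\ge0\qquad\text{for all }h\in\mathcal K. \tag{21}$$

**Step 2: a convex cone.** Let $\mathcal Z\subset V\times V$ be the set of finite nonnegative combinations of the pairs $(\Gamma(h),\bar\Delta(h))$ with $h\in\mathcal K$. We claim that

$$\langle X,Y\rangle\ge0\qquad\text{for all }(X,Y)\in\mathcal Z. \tag{22}$$

Let $(X,Y)$ be the combination of the pairs of $h_1,\dots,h_p$ with weights $\theta_i>0$. Let $h$ be the concatenation of the histories $h_i^{[\lceil k\theta_i\rceil]}$. Then $h\in\mathcal K$, and (A3) and (20) give

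$$(\Gamma(h),\bar\Delta(h))=k(X,Y)+O(1)\qquad\text{as }k\to\infty.$$

Dividing (21) by $k^2$ and taking the limit proves (22).

Next, let $\|G\|\le R$. Extending $G^{[k]}$ gives some $h\in\mathcal K$ with $\Gamma(h)=kG+O(1)$. The projection of $\mathcal Z$ onto its first factor is therefore a dense convex cone in $V$. A dense convex subset of a finite-dimensional space is the whole space, so this projection is $V$.

**Step 3: the cone is the graph of a linear map.** Suppose $(0,Y)\in\mathcal Z$, and choose $Y'$ with $(-Y,Y')\in\mathcal Z$. By (22),

$$\langle-Y,\,Y'+sY\rangle\ge0\qquad\text{for all }s\ge0,$$

which forces $Y=0$.

Now suppose $(X,Y_1)$ and $(X,Y_2)$ both lie in $\mathcal Z$. Choose $Y'$ with $(-X,Y')\in\mathcal Z$. The previous observation gives $Y_1+Y'=0=Y_2+Y'$, so $Y_1=Y_2$. Thus $\mathcal Z$ is the graph of a map $P:V\to V$. Since $\mathcal Z$ is a convex cone, $P$ is additive and positively homogeneous, and hence linear.

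**Step 4: the error is bounded.** For $h\in\mathcal K$ we have $\bar\Delta(h)=P\Gamma(h)$. So (20) with $k=1$ gives

$$\|\Delta(h)-P\Gamma(h)\|\le C.$$

Any $R$-bounded history becomes a member of $\mathcal K$ after appending at most $C$ gradients of norm at most $C$. By (A1), this changes $\Gamma$ and $\Delta$ by uniformly bounded amounts. The errors (6), which equal $P\Gamma(h)-\Delta(h)$, are therefore uniformly bounded on $R$-bounded histories.

In particular, (7) holds for $\|G\|\le R$. This shows that $P$ does not depend on $R$. Finally, (A2) gives $\langle G,PG\rangle>0$ for $G\ne0$. ∎

### D.2 Proof of Theorem 4.3

Part 2 follows from Proposition 4.2 and Theorem 3.3. We prove part 1. Since $P$ need not be self-adjoint, we use the loss as a Lyapunov function.

**Virtual iterates.** Let $P$ act on each layer of $V^L$, and choose $\mu>0$ with $\langle G,PG\rangle\ge\mu\|G\|^2$. Since $f$ is Lipschitz, the errors $E_t\in V^L$ are bounded. Both kinds of schedule satisfy the first condition in (3), so we may define

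$$Y_t=W_t-\lambda_tE_t+\sum_{s\ge t}\delta_sE_{s+1}.$$

Then $Y_{t+1}-Y_t=-\lambda_t(U_t+E_{t+1}-E_t)$. Hence, for a constant $D$,

$$Y_{t+1}=Y_t-\lambda_tPG_t,\qquad\|Y_t-W_t\|\le D\lambda_t. \tag{23}$$

For nonincreasing schedules we can take $D=2\sup_t\|E_t\|$.

For $\tau\in[\Lambda_t,\Lambda_{t+1})$, put

$$y(\tau)=Y_t-(\tau-\Lambda_t)PG_t,\qquad g(\tau)=G_t,\qquad e(\tau)=f(y(\tau))-\min f.$$

The functions $y$ and $e$ are Lipschitz. Since $\|y(\tau)-W_t\|\to0$, the subgradient inequality gives, uniformly in $X$,

$$f(X)\ge f(y(\tau))+\langle g(\tau),X-y(\tau)\rangle-o(1)\qquad\text{as }\tau\to\infty. \tag{24}$$

**Descent on unit intervals.** Fix $\epsilon>0$ and a minimizer $W^\star$. A coercive convex function grows at least linearly. So there is $\kappa>0$ such that

$$f(X)-\min f\ge\kappa(1+\|X-W^\star\|)\qquad\text{whenever }f(X)-\min f\ge\epsilon.$$

We claim that, for all large $\tau$:

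- (i) $e(\tau+s)\le e(\tau)+\epsilon$ for every $s\in[0,1]$;
- (ii) if $e\ge\epsilon$ on $[\tau,\tau+1]$, then $e(\tau+1)\le e(\tau)-\mu\kappa^2/2$.

Suppose one of these fails along a sequence $\tau_k\to\infty$. Pass to a subsequence along which $y(\tau_k+\cdot)-y(\tau_k)$ and $e(\tau_k+\cdot)-e(\tau_k)$ converge uniformly on $[0,1]$, and $g(\tau_k+\cdot)$ converges weakly in $L^2[0,1]$. Call the limits $y_\infty$, $e_\infty$ and $g_\infty$. The first two are Lipschitz, and $\dot y_\infty=-Pg_\infty$ almost everywhere.

Take $X=y(\tau_k+s')$ in (24) and pass to the weak limit. For each $s'$ and almost every $s$,

$$e_\infty(s')\ge e_\infty(s)+\langle g_\infty(s),\,y_\infty(s')-y_\infty(s)\rangle.$$

By restricting to rational $s'$ and using continuity, the exceptional set of $s$ can be chosen independently of $s'$. Letting $s'\to s$ from both sides gives, almost everywhere,

$$\dot e_\infty=\langle g_\infty,\dot y_\infty\rangle\le-\mu\|g_\infty\|^2.$$

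Thus $e_\infty$ is nonincreasing, which rules out the failure of (i).

In the situation of (ii), consider

$$v_k(s)=\frac{y(\tau_k+s)-W^\star}{1+\|y(\tau_k+s)-W^\star\|}.$$

These functions have norm at most one and are uniformly Lipschitz. Along a further subsequence they converge uniformly to some $v_\infty$. Taking $X=W^\star$ in (24) gives $\langle g(\tau_k+s),v_k(s)\rangle\ge\kappa-o(1)$. Hence $\int_0^1\langle g_\infty,v_\infty\rangle\ge\kappa$, and so $\int_0^1\|g_\infty\|^2\ge\kappa^2$. This gives $e_\infty(1)\le-\mu\kappa^2$, which rules out the failure of (ii).

**Conclusion.** If $e<\epsilon$ at some point of $[\tau,\tau+1]$, then (i) applied at that point gives $e(\tau+1)\le2\epsilon$. Together with (ii), for all large $\tau$,

$$e(\tau+1)\le\max\{2\epsilon,\ e(\tau)-\mu\kappa^2/2\}.$$

So $e\le2\epsilon$ at all large integers, and (i) gives $\limsup_{\tau\to\infty} e(\tau)\le3\epsilon$. Since $\epsilon$ was arbitrary, $f(Y_t)\to\min f$. By (23), $f(W_t)\to\min f$. ∎

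### D.3 Proofs of Corollaries 4.5 and 4.6

*Proof of Corollary 4.5.* By (7), $P$ inherits the symmetries of $\Phi$. Sign changes of rows and columns act on the matrices $e_ie_j^\top$ by distinct characters, so $P$ is diagonal in this basis. Permutations act transitively on the basis, so $P=pI$, and $p>0$ by Definition 4.1.

The relations (23) hold for every nonincreasing schedule. Expanding the square and using convexity gives

$$\|Y_{t+1}-W^\star\|^2\le\|Y_t-W^\star\|^2-2p\lambda_t\big(f(W_t)-f(W^\star)\big)+(2p\sigma D+p^2\sigma^2)\lambda_t^2.$$

Sum over $t<T$, use $\|Y_0-W^\star\|^2\le2\|W_0-W^\star\|^2+2D^2\lambda_0^2$, and apply Jensen's inequality. This proves the first bound.

Let $G'_t$ be the subgradient used at $Z_t$. Monotonicity of $\partial f$ gives $\langle G_t-G'_t,W_t-Z_t\rangle\ge0$. Therefore

$$\|Y_{t+1}-Z_{t+1}\|^2\le\|Y_t-Z_t\|^2+(4p\sigma D+4p^2\sigma^2)\lambda_t^2.$$

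The second bound follows by summing, since $\|Y_0-Z_0\|$ and $\|Y_T-W_T\|$ are at most $D\lambda_0$. ∎

*Proof of Corollary 4.6.* Let $A_i=e_ie_i^\top$ for $1\le i\le r$, and put $q=\sqrt r$. The alignment does not change when $P$ is multiplied by a positive constant. After rescaling and relabeling, we may assume $\langle A_1,PA_1\rangle=1\ge\langle A_i,PA_i\rangle$ for all $i$.

With independent uniform signs $\xi_i$, set

$$G=(1+q)A_1+\sum_{i=2}^r\xi_iA_i.$$

Then $\|G\|_{\rm nuc}=q(1+q)$, and

$$\mathbb E\langle G,PG\rangle\le(1+q)^2+q^2-1=2q(1+q),\qquad \mathbb E\|PG\|_{\rm op}\ge\mathbb E\langle A_1,PG\rangle=1+q.$$

Some choice of signs therefore satisfies $\langle G,PG\rangle\le2q\|PG\|_{\rm op}$. For that choice, $\operatorname{align}(G)\le2/(1+q)$.

For $P=I$, normalize the largest singular value of $G$ to one, and let $s$ be the sum of the others. By the Cauchy–Schwarz inequality,

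$$\|G\|^2-\frac2{1+q}\|G\|_{\rm nuc}\ge1+\frac{s^2}{q^2-1}-\frac{2(1+s)}{1+q}=\frac{(s-q+1)^2}{q^2-1}\ge0.\qquad∎$$
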